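# Minimax Rates for Gradient Boosting Histogram Transform up to Smoothness $(d+1)/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Gradient Boosting Histogram Transform* (GBHT) density estimator of Cui, Hang, Wang and Lin (2021) maximizes the likelihood over convex combinations of randomly rotated, stretched and shifted histograms. For $\beta$-Hölder densities in dimension $d$ with $\beta\le2$, their analysis gives the rate $n^{-2\beta/(4\beta+d)}$. We prove that, for densities bounded away from zero, the same estimator attains the minimax rate $n^{-2\beta/(2\beta+d)}$ for every $\beta<(d+1)/2$, and also for $\beta=(d+1)/2$ when $d$ is odd. The bound has no logarithmic factor and includes the boundary of the domain. It holds in squared Hellinger distance, and in Kullback–Leibler divergence once a fixed weight is kept on the uniform density. A penalized version adapts to $\beta$. Plain averaging of the same histograms cannot beat $n^{-3/(3+d)}$, so GBHT outperforms it whenever $d\ge3$ and $\beta>3/2$.

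## 1 Introduction

A histogram is a simple density estimator, but it cannot exploit more than one derivative of its target. Ensembles of randomized histograms can. It is natural to ask how much smoothness an ensemble can use when its members are fitted jointly, as in boosting.

Cui et al. (2021) introduced GBHT to study this question. For $f\in C^{1,\alpha}$ and $\beta=1+\alpha$, their main result (Theorem 2) bounds the excess negative log-likelihood, with a boundary strip removed, by
$$n^{-2\beta/(2\beta(2-\delta)+d)}.\tag{1}$$
The statement allows $\delta\in(0,1)$. In the proof, however, $\delta$ is a constant times the $d$-th power of the bin width and tends to zero. The exponent obtained is therefore $2\beta/(4\beta+d)$, as their introduction reports. It is always below $1/2$, and it improves on a single histogram only when $d$ is at least $2(1+\alpha)/\alpha$.

We show that GBHT does much better with a different tuning. The bins should be far wider than the resolution one wants to reach, since the fitted cell weights recover the fine detail. The main difficulty is to carry out this deconvolution with *nonnegative* weights and with no more cells than the minimax rate allows. Our contributions are as follows.

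- We prove the minimax rate for GBHT on the whole cube up to smoothness $(d+1)/2$, losing a logarithm only at that endpoint and only in even dimension. For $d\ge3$ this covers all classes studied by Cui et al. and improves (1) for every $\delta<1$. For $d\ge4$ it goes beyond two derivatives.
- For smoother densities we obtain the rate $n^{-(d+1)/(2d+1)}$. The exponent $2\beta/(4\beta+d)$ is thus improved for every $\beta$ and $d$.
- We give a penalty that selects the bin width and the number of histograms without knowledge of $\beta$.
- We prove a lower bound for equally weighted ensembles under every tuning, which separates joint fitting from averaging.

## 2 Related Works

**Density Estimation.** The minimax rate $n^{-2\beta/(2\beta+d)}$ is classical (see Yang and Barron, 1999) and is attained by estimators built from smooth functions. Our question concerns piecewise constant base learners. Hang (2019) showed that averaged histogram transforms are optimal up to logarithms for $\beta\le2$, away from the boundary. Mondrian and random tessellation forests are optimal for regression in the same range, again with a boundary effect (Mourtada et al., 2020; O'Reilly and Tran, 2021; see also Arlot and Genuer, 2014). Higher smoothness has been reached by modifying the ensemble. Cattaneo et al. (2023) take signed combinations of forests, and Randrianarisoa (2020) aggregates shifted Pólya trees repeatedly in one dimension. We know of no earlier minimax result beyond $\beta=1$ for maximum likelihood over mixtures of random histograms.

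**Boosting.** Greedy and boosted mixtures go back to Li and Barron (1999) and Rosset and Segal (2003). Bühlmann and Yu (2003) showed that boosted smoothing splines exploit more smoothness than their base learner. Hang (2021) separated boosting from averaging for histogram transforms in regression, using spatially varying smoothness and locally chosen bins. Our separation holds on ordinary Hölder classes.

**Approximation.** The squared error $T^{-1-1/d}$ and the index $(d+1)/2$ are known for signed combinations of $T$ half-spaces (Makovoz, 1996; Liu et al., 2025). Bach (2017) relates such rates for random features to the spectrum of a kernel, and Hayakawa et al. (2022) study positive weights in kernel quadrature. Kruijer et al. (2010) use deconvolution with nonnegative mixtures of a smooth kernel. Our Lemma 3 adapts the multilevel Monte Carlo idea of correcting a residual with fresh samples (Krieg, 2019), and our likelihood argument follows Wong and Shen (1995) and Birgé and Massart (1998). The main new tools are the one-sided representation in Lemma 2 and the treatment of small boundary cells in Lemma 4.

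## 3 Methodology

### 3.1 Notations

Let $\mathcal X=[0,1]^d$, let $\mu$ be Lebesgue measure, and let $|\cdot|$ be the Euclidean norm. The sample $D=(X_1,\dots,X_n)$ is i.i.d. from a law $\mathrm P$ with density $f$ on $\mathcal X$, and $\mathrm P_n$ is its empirical measure. We put
$$\gamma:=(d+1)/2 .$$
Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameters of the density class and of Assumption 1 below.

### 3.2 Negative Log Likelihood Loss

The empirical risk of a density $g$ is $\mathcal R_{L,\mathrm D}(g)=-\mathrm P_n\log g$. Its excess risk is $\mathrm{KL}(f,g)=\int f\log(f/g)$. We also use $\mathrm{Hel}^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$ and $\chi^2(f,g)=\int(f-g)^2/g$. By Birgé and Massart (1998, Lemma 5),
$$2\,\mathrm{Hel}^2(f,g)\le\mathrm{KL}(f,g)\le\big(4+2\log\|f/g\|_\infty\big)\mathrm{Hel}^2(f,g).\tag{2}$$

### 3.3 Histogram Transform (HT)

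A histogram transform is a map $H(x)=Wx+b$ with $W=RS$, where $R$ is a rotation and $S$ is positive diagonal. Its *cells* are the level sets of $\lfloor H(\cdot)\rfloor$ in $\mathbb R^d$. Let $\pi_H$ collect their intersections with $\mathcal X$ that have positive measure, and let $\mathcal F_H$ be the set of densities that are constant on each $A\in\pi_H$. The HT estimator is $f_{\mathrm D,H}=\sum_{A\in\pi_H}\mathrm P_n(A)\mathbf 1_A/\mu(A)$.

### 3.4 Gradient Boosting Histogram Transform (GBHT)

Draw $H_1,\dots,H_T$ i.i.d. and independently of $D$. For $\kappa\in[0,1)$ set
$$E_\kappa:=\Big\{\kappa+(1-\kappa)\sum_{t=1}^Tw_tf_t:\ f_t\in\mathcal F_{H_t},\ w_t\ge0,\ \sum_tw_t=1\Big\}\subset E_0 .$$

**Definition 1.** A GBHT estimator $\hat f$ is any minimizer of $\mathcal R_{L,\mathrm D}$ over $E_\kappa$.

For $\kappa=0$ this is the estimator of Cui et al. at a given bin width, since their penalty depends on the bin width alone. As in their theory, the object of study is the minimizer, and the boosting iterations used to approach it play no role.

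When $\kappa=0$, the estimator may vanish far from the sample, making the expected KL divergence infinite. Their proof excludes this by assuming that all candidates lie between two positive constants. We need no restriction for the Hellinger loss, and only $\kappa>0$ for the KL loss.

## 4 Theoretical Results

Write $\beta=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$, and fix $0<\underline c<1<c_L$. The class $\mathcal C^\beta$ consists of the densities $f\ge\underline c$ on $\mathcal X$ whose partial derivatives of orders $0,\dots,k$ are bounded by $c_L$, those of order $k$ being $\alpha$-Hölder with constant $c_L$. Throughout, $0\le\kappa\le\underline c/4$ and the following holds.

**Assumption 1.** $R$, $S$ and $b$ are independent, $R$ is uniform on $SO(d)$, and $b$ is uniform on $[0,1]^d$. Moreover $S=h^{-1}\mathrm{diag}(s)$, where $s$ has a fixed bounded density on $[1,1/c_0]^d$ for some $c_0\in(0,1)$.

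The bin widths thus lie in $[c_0h,h]$. The log-uniform stretching of Cui et al. (Section 5.1) is a special case. Expectations are over both the sample and the transforms. Below, $h_0>0$ is a sufficiently small constant and $n$ is sufficiently large.

### 4.1 Minimax Rates for GBHT up to Smoothness $(d+1)/2$

**Theorem 1.** *Let $0<\beta<\gamma$, or let $\beta=\gamma$ with $d$ odd. Put $\varepsilon_n=n^{-1/(2\beta+d)}$ and choose*
$$h=\begin{cases}\varepsilon_n,&\beta\le1,\\ h_0\,\varepsilon_n^{(\gamma-\beta)/(\gamma-1)},&\beta>1,\end{cases}\qquad T=\lceil(h/\varepsilon_n)^d\rceil .$$
*Then, with $r_n=n^{-2\beta/(2\beta+d)}$,*
$$\sup_{f\in\mathcal C^\beta}\mathbb E\,\mathrm{Hel}^2(f,\hat f)\le Cr_n,\qquad\sup_{f\in\mathcal C^\beta}\mathbb E\,\mathrm{KL}(f,\hat f)\le C\log(1/\kappa)\,r_n.\tag{3}$$

This matches the minimax lower bound. The ensemble has about $\varepsilon_n^{-d}$ cells, like a single histogram of width $\varepsilon_n$, but for $\beta>1$ each cell is much wider than $\varepsilon_n$. At $\beta=\gamma>1$ the bins do not shrink at all. Theorem 5 in the appendix gives a bound with high probability over the sample.

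### 4.2 Convergence Rates for GBHT at Higher Smoothness

**Theorem 2.** *(i) If $\beta>\gamma$, $h=h_0$ and $T=\lceil n^{d/(2d+1)}\rceil$, then (3) holds with $r_n=n^{-(d+1)/(2d+1)}$.*

*(ii) If $\beta=\gamma$, $d$ is even, $h=h_0(\log n)^{-1/(d+1)}$ and $T=\lceil h^d(n\log n)^{d/(2d+1)}\rceil$, then (3) holds with $r_n=n^{-(d+1)/(2d+1)}(\log n)^{d/(2d+1)}$.*

The rate in (ii) is minimax up to the logarithm. The rate in (i) is faster than $n^{-1/2}$ but is not minimax. In particular, for $d\le2$ and $\beta>\gamma$ we do not obtain (1) with $\delta$ close to one.

### 4.3 Adaptation to Unknown Smoothness

Define the computable complexity
$$M=M_{h,T}:=\sum_{t=1}^T\sum_{A\in\pi_{H_t}}\log\frac{e\,h^d}{\mu(A)} .$$
Consider all pairs $(h,T)=(2^{-i},2^l)$ with $i,l\in\mathbb N_0$, $nh^d\ge\log^2n$ and $T\le n$. Let $\hat f_{h,T}$ be the corresponding GBHT estimators.

**Theorem 3.** *There is $\lambda_0=\lambda_0(d,\underline c,c_L)$ with the following property. Fix $\lambda\ge\lambda_0$ and select the pair minimizing $\mathcal R_{L,\mathrm D}(\hat f_{h,T})+\lambda M_{h,T}/n$. For every $\beta>0$, the selected estimator satisfies the bounds of Theorems 1 and 2, with constants that also depend on $\lambda$.*

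### 4.4 Lower Bound for Averaged HT Density Estimation

**Theorem 4.** *Let $f(x)=1+\theta(x_1-\frac12)$ with $\theta\in(0,1]$, and let $\bar f=T^{-1}\sum_tf_{\mathrm D,H_t}$. There is $c_\theta>0$ such that, for all $n,T\ge1$ and $h>0$,*
$$\mathbb E\,\mathrm{Hel}^2(f,\bar f)\ge c_\theta\,n^{-3/(3+d)} .$$

For small $\theta$ this density belongs to every $\mathcal C^\beta$. Hence GBHT is polynomially faster than every equally weighted ensemble when $d\ge3$ and $\beta>3/2$. For example, with $d=5$ and $\beta=2$, the exponent is $4/13$ in Cui et al., at most $3/8$ for averaging, and $4/9$ in Theorem 1.

## 5 Conclusion

Maximum likelihood over mixtures of random histograms is minimax optimal up to smoothness $(d+1)/2$, although no smoothness constraint is imposed on the fit. We have not shown that this threshold is necessary, nor that the logarithm in Theorem 2(ii) is. Rates for the one-pass boosting iterations also remain open.

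# Appendix

Section A states the approximation and sample error bounds. Section B proves them and derives the results of Section 4.

## A Error Analysis

### A.1 Bounding the Approximation Error Term

In Lemmas 1–3 we take $h=1$ and work on $\mathbb R^d$. An *$H$-step function* is a function that is constant on each cell of $H$. The operator $\Pi_H$ averages over these cells. Let $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx$ and $\langle\xi\rangle=\max(1,|\xi|)$. For $\Lambda\ge1$ define the Hilbert norms
$$\|u\|_*^2=\int\langle\xi\rangle^{d+1}|\hat u|^2,\qquad\|u\|_{*,\Lambda}^2=\int\min(\langle\xi\rangle,\Lambda)^{d+1}|\hat u|^2 .$$

**Lemma 1.**

1. *Every $H$-step function $u\in L_2$ satisfies $\|u\|_{*,\Lambda}^2\le C\Lambda^d\|u\|_2^2$.*
2. *$\mathbb E\,\Pi_Hg=K*g$, where $K$ is a bounded even probability density supported in $\{|x|\le\sqrt d\}$, and $\hat K(\xi)\asymp\langle\xi\rangle^{-d-1}$.*
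3. *For each $\eta\in(0,1)$ there is a real, compactly supported distribution $\Gamma$ with $|\hat K\hat\Gamma-1|\le\eta$.*

The random step function $\Pi_H(\Gamma*g)$ therefore has mean close to $g$, but it can be very negative. The next lemma provides a deterministic lower bound.

**Lemma 2.** *For every $\epsilon>0$ there is $C_\epsilon$ such that each $g\in C_c^\infty$ admits an $H$-step function $u=u(g,H)$, supported within distance $C_\epsilon$ of $\operatorname{supp}g$, with*
$$u\ge-C_\epsilon\|g\|_*,\qquad\mathbb E\|u\|_2^2\le C_\epsilon\|g\|_*^2,\qquad\|\mathbb Eu-g\|_*\le\epsilon\|g\|_* .$$

We next pass to finitely many transforms. Let $\omega(x)=(1+|x|)^{-d-1}$.

**Lemma 3.** *Let $g\in C_c^\infty$ be supported in $[-2,2]^d$ with $\|g\|_*\le1$, and let $\Lambda\ge1$. With probability at least $1-C(\Lambda^d/T)^3$, there are $H_t$-step functions $u_1,\dots,u_T$ with*
$$u_t\ge-C\omega/T,\qquad\Big\|\Big(g-\sum_tu_t\Big)\Big/\omega\Big\|_2\le C\Lambda^{-\gamma}.$$

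**Proposition 1.** *Let $f\in\mathcal C^\beta$ and*
$$a:=h+h^\beta\cdot\begin{cases}T^{(\gamma-\beta)/d},&\beta<\gamma,\\ \sqrt{\log(eT)},&\beta=\gamma,\ d\text{ even},\\ 1,&\text{otherwise.}\end{cases}$$
*There is a constant $a_0\in(0,1]$ such that $a\le a_0$ implies*
$$\mathbb E\inf_{g\in E_\kappa}\chi^2(f,g)\le Ca^2T^{-1-1/d}.$$

### A.2 Bounding the Sample Error Term

Here $f\in\mathcal C^\beta$, $h\le1$ and $nh^d\ge\log^2n$. Apart from the bound on $\mathbb EM$, the transforms are fixed and the constants depend only on $d,\underline c,c_L$.

Let $A$ range over the disjoint union of the $\pi_{H_t}$. The members of $E_\kappa$ are the functions $\kappa+\sum_Aw_A\mathbf 1_A/\mu(A)$ with $w_A\ge0$ and $\sum_Aw_A=1-\kappa$. For a sufficiently large constant $C_0$, let $\mathcal G$ be the set of those that have such a representation with
$$\sum_{A\ni x}w_A\le C_0h^d\quad\text{for all }x .$$

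**Lemma 4.**

1. *$M\ge Th^{-d}$ and $\mathbb EM\le CTh^{-d}$.*
2. *On an event of probability at least $1-Cn^{-2}$ that depends only on $D$ and $h$, we have $\hat f\in\mathcal G$.*
3. *$\mathcal G$ is a union of at most $e^{CM}$ sets of $L_\infty$-diameter at most $1$.*

**Proposition 2.** *For $\tau>0$, with probability at least $1-e^{-\tau}$, all $g\in\mathcal G$ satisfy*
$$\mathrm P_n\log(g/f)\le-\tfrac18\mathrm{Hel}^2(f,g)+C(M+\tau)/n .$$

**Theorem 5.** *For $\tau>0$, with probability at least $1-2e^{-\tau}-Cn^{-2}$,*
$$\mathrm{Hel}^2(f,\hat f)\le8\inf_{g\in E_\kappa}\chi^2(f,g)+C(M+\tau)/n .$$

## B Proofs

### B.1 Proofs Related to Section A.1

The cells of $H$ are $z_k+Q$ for $k\in\mathbb Z^d$, where $Q=W^{-1}[-\frac12,\frac12)^d$ and $z_k=W^{-1}(k+\frac12\mathbf 1-b)$. Put
$$\Theta(y)=\prod_{i=1}^d\frac{\sin\pi y_i}{\pi y_i},\qquad\zeta=W^{-\top}\xi=RS^{-1}\xi .$$
Then $\hat{\mathbf 1}_Q(\xi)=\mu(Q)\Theta(\zeta)$ and $c_0|\xi|\le|\zeta|\le|\xi|$. We record three facts.

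First, for $\rho\ge c_0$,
$$\sum_k\Theta(k+y)^2=1,\qquad\sum_{k:\,|k+y|\ge\rho}\Theta(k+y)^2\le C\min(1,|y|^2)/\rho.\tag{4}$$
The identity is Parseval's formula in each coordinate. In the second sum, some $i$ has $|k_i+y_i|\ge\rho/\sqrt d$. Summing over that coordinate gives at most $C\sin^2(\pi y_i)/\rho$, and each other coordinate sums to one.

Second, for $\xi\ne0$,
$$|\zeta|\text{ has density at most }C/|\xi|,\qquad\zeta\text{ has density at most }C|\xi|^{-d}.\tag{5}$$
Indeed, choose $i$ with $|\xi_i|\ge|\xi|/\sqrt d$. Then $-\partial|\zeta|/\partial s_i=\xi_i^2/(s_i^3|\zeta|)\ge c|\xi|$, and integrating over $s_i$ first gives the first claim. The second follows because, for $d\ge2$, the direction of $\zeta$ is uniform and independent of $|\zeta|$.

Third, by Fubini's theorem,
$$\|u\|_{*,\Lambda}^2=\|u\|_2^2+(d+1)\int_1^\Lambda\rho^d\int_{|\xi|>\rho}|\hat u|^2\,d\xi\,d\rho.\tag{6}$$

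**Proof of Lemma 1.** *Part 1.* We have $|\hat u(\xi)|^2=\Theta(\zeta)^2p(\zeta)$, where $p\ge0$ is $\mathbb Z^d$-periodic. Integrating (4) against $p$ over a period gives $\int_{|\xi|>\rho}|\hat u|^2\le C\|u\|_2^2/\rho$ for $\rho\ge1$. Now apply (6).

*Part 2.* Given $W$, the cell containing $x$ is $x+U+Q$ with $U$ uniform on $Q$. So $K$ is the density of $U+U'$, where $U'$ is a conditionally independent copy of $U$, and $\hat K(\xi)=\mathbb E\,\Theta(\zeta)^2$. For $|\xi|\ge1$, (5) and (4) give
$$\hat K(\xi)\le C|\xi|^{-d}\int_{|y|\ge c_0|\xi|}\Theta(y)^2dy\le C|\xi|^{-d-1}.$$

For the lower bound let $|\xi|$ be large. By (5) there is a constant $\eta_0>0$ such that $\operatorname{dist}(|\zeta|,\mathbb Z)\ge2\eta_0$ with probability at least $1/2$. Given $|\zeta|$, we have $|(\zeta_2,\dots,\zeta_d)|\le1/2$ with probability at least $c|\xi|^{1-d}$. On both events $|\zeta|-|\zeta_1|\le1/(4|\zeta|)\le\eta_0$, so $\Theta(\zeta)^2\ge c|\xi|^{-2}$. This gives $\hat K(\xi)\ge c|\xi|^{-d-1}$. For bounded $\xi$, use that $\hat K$ is continuous and, by (5), positive.

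*Part 3.* Take an even $\psi\in C_c^\infty$ equal to $1$ on $\{|x|\le\sqrt d\}$. Since $\hat K=\hat\psi*\hat K$, we have $|\nabla\hat K|\le C\langle\xi\rangle^{-d-1}$. Hence $m=1/\hat K$ satisfies $|\nabla m|\le C\langle\xi\rangle^{d+1}$ and
$$|m(\xi-y)-m(\xi)|\le C|y|\langle y\rangle^{d+1}m(\xi).$$
For $r\ge1$ let $\Gamma$ be $\psi(\cdot/r)$ times the inverse Fourier transform of $m$. Then $\hat\Gamma=m*r^d\hat\psi(r\,\cdot)$, so $|\hat\Gamma-m|\le Cm/r$. Take $r$ large. ∎

**Proof of Lemma 2.** Assume $\|g\|_*=1$. The parameters $\ell\ge1$ and $\eta\in(0,1)$ are chosen at the end, and $C$ does not depend on them. With $\Gamma$ from Lemma 1, put $u_0=\Pi_H(\Gamma*g)$. As $\Pi_H$ is an orthogonal projection,
$$\mathbb E\|u_0\|_2^2=\int\hat K|\hat\Gamma|^2|\hat g|^2\le4\int|\hat g|^2/\hat K\le C .$$

*Step 1: a slowly varying majorant.* Fix $w\in C_c^\infty$ with $w\ge\mathbf 1_{[0,1]^d}$. For $j\in\mathbb Z^d$ let $m_j$ be the maximum of $|u_0(z_k)|$ over $z_k\in\ell(j+[0,1)^d)$, or $0$ if there is no such $z_k$. Define
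$$\phi(x)=\sum_jm_j\,w(x/\ell-j),\qquad\phi^H=\sum_k\phi(z_k)\mathbf 1_{z_k+Q},\qquad v=\mathbb E\phi^H .$$
Then $\phi^H\ge|u_0|$ and $\sum_jm_j^2\le C\|u_0\|_2^2$. The bumps $w(\cdot/\ell-j)$ have bounded overlap, and each support contains at most $C\ell^d$ of the $z_k$. Let $q(y)=(1+\ell^2|y|^2)^{d+2}$. Bounding the derivatives of $\phi$ up to order $d+2$ in $L_2$, we get
$$\mathbb E\int q|\hat\phi|^2\le C\ell^d,\qquad\|v\|_2^2\le\mathbb E\|\phi^H\|_2^2\le C\ell^d.\tag{7}$$

*Step 2: the mean of the majorant has little high-frequency content.* Poisson summation gives
$$\widehat{\phi^H}(\xi)=\Theta(\zeta)\sum_k\hat\phi(\xi-W^\top k)\,e^{2\pi ik\cdot(b-\frac12\mathbf 1)} .$$
The function $\phi$ depends on both $W$ and $b$. Set $\phi_k=\mathbb E\big[\phi\,e^{2\pi ik\cdot(b-\frac12\mathbf 1)}\mid W\big]$. The support and the derivatives of $\phi$ are bounded uniformly in $H$, so we may take expectations termwise:
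$$\hat v(\xi)=\mathbb E\Big[\Theta(\zeta)\sum_k\hat\phi_k(\xi-W^\top k)\Big].$$
Since $|\xi-W^\top k|\ge|\zeta-k|$, the Cauchy–Schwarz inequality yields
$$|\hat v(\xi)|^2\le J(\xi)\,\mathbb E\sum_k\big(q|\hat\phi_k|^2\big)(\xi-W^\top k),\qquad J(\xi):=\mathbb E\sum_k\frac{\Theta(\zeta)^2}{q(\zeta-k)} .$$
For $|\xi|\ge1$, (5) and (4) give
$$J(\xi)\le\frac C{|\xi|^d}\int\sum_{k:\,|k+y|\ge c_0|\xi|}\frac{\Theta(k+y)^2}{q(y)}\,dy\le\frac C{|\xi|^{d+1}}\int\frac{|y|^2}{q(y)}\,dy\le\frac{C\ell^{-d-2}}{|\xi|^{d+1}} .$$
Bessel's inequality in $b$ gives $\sum_k|\hat\phi_k(y)|^2\le\mathbb E[|\hat\phi(y)|^2\mid W]$. Integrating over $\xi$ and using (7), we obtain
$$\int_{|\xi|\ge1}|\xi|^{d+1}|\hat v|^2\le C\ell^{-d-2}\,\mathbb E\int q|\hat\phi|^2\le C\ell^{-2}.\tag{8}$$

*Step 3: removing the low frequencies.* Choose a probability density $\vartheta\in C_c^\infty$ with $|1-\hat\vartheta|\le\eta$ on $\{|\xi|\le1\}$, and set
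$$u=u_0+\phi^H-\Pi_H(\Gamma*\vartheta*v).$$
The Fourier transform of $\mathbb Eu-g$ is $(\hat K\hat\Gamma-1)\hat g+(1-\hat K\hat\Gamma\hat\vartheta)\hat v$. The second multiplier is bounded by $3$ everywhere and by $2\eta$ on $\{|\xi|\le1\}$. By (7) and (8),
$$\|\mathbb Eu-g\|_*\le\eta+C\eta\ell^{d/2}+C/\ell .$$
Choose $\ell$, and then $\eta$, to make this at most $\epsilon$. Since $u_0+\phi^H\ge0$ and $\Gamma*\vartheta\in C_c^\infty$, we have $u\ge-\|\Gamma*\vartheta\|_2\|v\|_2\ge-C_\epsilon$. The $L_2$ bound follows from (7) and Young's inequality. Each operation above enlarges supports by a distance that does not depend on $g$. ∎

For the remaining proofs, fix $\varphi\in C_c^\infty$ supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,d$. Put $\varphi_\Lambda=\Lambda^d\varphi(\Lambda\,\cdot)$. From $|\hat\varphi|\le C\langle\xi\rangle^{-\gamma}$ and $|1-\hat\varphi|\le C\min(1,|\xi|)^\gamma$ we get, for $\Lambda\ge1$,
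$$\|\varphi_\Lambda*u\|_*\le C_1\|u\|_{*,\Lambda},\qquad\|u-\varphi_\Lambda*u\|_2\le C_1\Lambda^{-\gamma}\|u\|_{*,\Lambda}.\tag{9}$$

**Proof of Lemma 3.** It suffices to obtain failure probability $C\Lambda^d/T$, since the construction can be tried on three disjoint groups of $\lfloor T/3\rfloor$ transforms. Unused transforms receive $u_t=0$. We may assume $T\ge2\Lambda^d$, as the claim is otherwise vacuous.

Let $\theta=4^{-\gamma}/2$ and apply Lemma 2 with $\epsilon=\theta/(2C_1)$. For $0\le k\le k_0:=\lfloor\log_4\Lambda\rfloor$, put $\Lambda_k=4^{-k}\Lambda$ and reserve disjoint batches $I_k$ of $T_k=\lfloor2^{-k-1}T\rfloor\ge2^{-k-2}T$ transforms. Starting from $g_0=g$, define
$$u_t=\frac{u(g_k,H_t)}{T_k}\quad(t\in I_k),\qquad e_k=g_k-\sum_{t\in I_k}u_t,\qquad g_{k+1}=\varphi_{\Lambda_k}*e_k .$$

Condition on the earlier batches and suppose $\|g_k\|_*\le\theta^k$. Lemmas 1 and 2 give
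$$\|\mathbb Ee_k\|_{*,\Lambda_k}\le\epsilon\theta^k,\qquad\mathbb E\|e_k-\mathbb Ee_k\|_{*,\Lambda_k}^2\le C\theta^{2k}\Lambda_k^d/T_k .$$
By Chebyshev's inequality, $\|e_k\|_{*,\Lambda_k}\le2\epsilon\theta^k$ except with probability $C\Lambda_k^d/T_k\le C2^{-k}\Lambda^d/T$. When this bound holds, (9) gives
$$\|g_{k+1}\|_*\le\theta^{k+1},\qquad\|e_k-g_{k+1}\|_2\le\Lambda_k^{-\gamma}\theta^{k+1}\le2^{-k}\Lambda^{-\gamma}.$$
Thus all rounds succeed except with probability $C\Lambda^d/T$. In that case
$$g-\sum_tu_t=\sum_{k\le k_0}(e_k-g_{k+1})+g_{k_0+1},\qquad\|g_{k_0+1}\|_2\le\theta^{k_0+1}\le2^{-k_0}\Lambda^{-\gamma}.$$
The functions of round $k$ are supported in $\{|x|\le C(k+1)\}$, where $1/\omega\le C(k+1)^{d+1}$. Summing over $k$ proves the error bound. For $t\in I_k$ we also get $u_t\ge-C(2\theta)^k(k+1)^{d+1}\omega/T\ge-C\omega/T$. ∎

**Proof of Proposition 1.** Extend $f$ to $\mathbb R^d$ with Hölder norm at most $C$, and put $F=f(h\,\cdot)$. After this rescaling the transforms have $h=1$ and the domain is $\mathcal X_h=[0,1/h]^d$. On sets of bounded diameter, $F$ oscillates by at most $Ch^{\min(\beta,1)}\le Ca$.

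*Step 1: a first guess.* Let $T_1=\lceil T/2\rceil$ and $G_0=T_1^{-1}\sum_{t\le T_1}\Pi_{H_t}F$. Take a smooth partition of unity $\psi_j=\psi_0(\cdot-j)$, $j\in\mathbb Z^d$, with $\psi_0$ supported in $[-1,1]^d$. Keep the at most $Ch^{-d}$ indices whose supports meet $\mathcal X_h$. The local residuals
$$e_j:=\psi_j(F-G_0)=\psi_j(F-K*F)+\frac1{T_1}\sum_{t\le T_1}Y_t,\qquad Y_t:=\psi_j(K*F-\Pi_{H_t}F),$$
satisfy $|e_j|\le Ca$. Put $\Lambda_*=T^{1/d}$. We claim that, for $1\le\Lambda\le\Lambda_*$,
$$\mathbb P\big(\|e_j\|_{*,\Lambda}>Ca\big)\le C(\Lambda^d/T)^3.\tag{10}$$

*Step 2: proof of (10).* On $\{|x-j|\le2\sqrt d\}$, Taylor's formula writes $F-F(j)$ as a polynomial with coefficients $O(h)$ plus a remainder of $\beta$-Hölder norm $O(h^\beta)$. The polynomial contributes $O(h)$ to $\|\psi_j(F-K*F)\|_*$.

A function $u$ of bounded $\beta$-Hölder norm, supported in a ball of fixed radius, satisfies the standard estimate $\int_{|\xi|>\rho}|\hat u|^2\le C\rho^{-2\beta}$. By (6), the remainder therefore contributes at most
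$$Ch^\beta\Big(1+\int_1^{\Lambda_*}\rho^{d-2\beta}d\rho\Big)^{1/2}$$
in the norm $\|\cdot\|_{*,\Lambda}$. If $\beta=\gamma$ is an integer, that is, if $d$ is odd, the weak derivatives of order $\gamma$ are bounded and the contribution is $O(h^\beta)$. In all cases $\|\psi_j(F-K*F)\|_{*,\Lambda}\le Ca$.

Multiplication by $\psi_j$ is bounded in $\|\cdot\|_{*,\Lambda}$ uniformly in $\Lambda$, by Young's inequality and $\min(\langle\xi\rangle,\Lambda)\le2\langle y\rangle\min(\langle\xi-y\rangle,\Lambda)$. Apply part 1 of Lemma 1 to $\Pi_H(F-F(j))$, restricted to the cells that meet $\operatorname{supp}\psi_j$. This gives $\|\psi_j\Pi_H(F-F(j))\|_{*,\Lambda}\le Ca\Lambda^{d/2}$, so the centered i.i.d. variables $Y_t$ obey a bound of the same order. The Marcinkiewicz–Zygmund inequality in Hilbert space yields
$$\mathbb E\Big\|T_1^{-1}\sum_tY_t\Big\|_{*,\Lambda}^6\le Ca^6(\Lambda^d/T)^3,$$
and Markov's inequality proves (10).

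*Step 3: correcting each residual.* Put $\omega_j=\omega(\cdot-j)$, and let $\Lambda=2^{-i}\Lambda_*\ge1$ with $i\in\mathbb N_0$. The law of the partitions is translation invariant. Conditionally on the first $T_1$ transforms, apply Lemma 3 to $\varphi_\Lambda*e_j/(Ca)$ with the remaining ones. By (9) and (10), except with probability $C2^{-3di}$ we obtain $H_t$-step functions $u_{j,t}$, $t>T_1$, with
$$u_{j,t}\ge-Ca\,\omega_j/T,\qquad Z_j:=\Big\|\Big(e_j-\sum_tu_{j,t}\Big)\Big/\omega_j\Big\|_2\le Ca\Lambda^{-\gamma}.$$
For each $j$ use the smallest $i$ for which this succeeds. If there is none, or if $T=1$, take $u_{j,t}=0$. Then $Z_j\le Ca$ always. Since $3d>d+1$,
$$\mathbb EZ_j^2\le Ca^2\Lambda_*^{-d-1}\sum_{i\ge0}2^{(d+1)i-3di}\le Ca^2T^{-1-1/d}.$$

*Step 4: assembling a density.* Let $G=G_0+\sum_{j,t}u_{j,t}$ and $g_1=G(\cdot/h)$ on $\mathcal X$. On $\mathcal X_h$ we have $F-G=\sum_j(e_j-\sum_tu_{j,t})$. As $\sum_j\omega_j^2\le\sum_j\omega_j\le C$, the Cauchy–Schwarz inequality gives
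$$\|f-g_1\|_{L_2(\mathcal X)}^2\le Ch^d\sum_jZ_j^2 .$$
This is always at most $Ca^2$, and its expectation is at most $Ca^2T^{-1-1/d}$.

On $\mathcal X_h$ we have $\Pi_{H_t}F\ge\underline c-Ca$ for $t\le T_1$, and $\sum_ju_{j,t}\ge-Ca/T$ for $t>T_1$. Constants are step functions for every transform and can be moved between the summands. For small $a_0$, therefore, $g_1$ equals $\underline c/2$ plus a sum of nonnegative step functions, one for each $\pi_{H_t}$.

The integral $I=\int_{\mathcal X}g_1$ satisfies $|I-1|\le\|f-g_1\|_{L_2(\mathcal X)}\le1/2$. Hence $g=g_1/I$ belongs to $E_{\underline c/4}\subset E_\kappa$, and
$$\chi^2(f,g)\le(4/\underline c)\|f-g\|_{L_2(\mathcal X)}^2\le C\|f-g_1\|_{L_2(\mathcal X)}^2 .\qquad∎$$

### B.2 Proofs Related to Section A.2

**Proof of Lemma 4.** *Part 1.* Since $\mu(A)\le h^d$, $M$ is at least the number of sets $A$, which is at least $Th^{-d}$.

Given $W$, let $V(z)=\mu((z+Q)\cap\mathcal X)$ on the convex set $B=\mathcal X-Q$. We have $\mu(B)\le C$ and $\int V=\mu(Q)$, so $\max V\ge ch^d$. By the Brunn–Minkowski inequality, $V^{1/d}$ is concave on $B$. For $t\in(0,1)$, the set $\{V\ge t^d\max V\}$ therefore contains a copy of $B$ scaled by $1-t$, and its complement in $B$ has measure at most $d\,t\,\mu(B)$. It follows that $\int_B\log(eh^d/V)\le C$. Averaging over the uniform shift gives
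$$\mathbb E\Big[\sum_{A\in\pi_H}\log\frac{eh^d}{\mu(A)}\,\Big|\,W\Big]=\frac1{\mu(Q)}\int_B\log\frac{eh^d}{V}\le Ch^{-d}.$$

*Part 2.* Let $(w_A)$ represent $\hat f$, and put $p_A=\mathrm P_n(\mathbf 1_A/\hat f)/\mu(A)$ and $p=\max_Ap_A$. Optimality on the simplex forces $p_A=p$ whenever $w_A>0$. Since $\hat f\in E_0$ is a convex combination of the $\mathbf 1_A/\mu(A)$, we have $1=\mathrm P_n(\hat f/\hat f)\le p$. Thus
$$\sum_{A\ni x}w_A\le\sum_{A\ni x}w_Ap_A=\mathrm P_n\Big(\frac1{\hat f}\sum_{A\ni x}\frac{w_A\mathbf 1_A}{\mu(A)}\Big)\le\mathrm P_n\{y:|y-x|\le\sqrt d\,h\}.$$
Cover $\mathcal X$ by at most $Ch^{-d}$ grid cubes of side $h$. By Chernoff's bound, each has empirical mass at most $(2c_L+1)h^d$ except with probability $e^{-nh^d}$. Each ball above meets boundedly many cubes, and $h^{-d}e^{-nh^d}\le Cn^{-2}$.

*Part 3.* For $j\ge0$, group the sets $A$ with $2^{-j-1}<\mu(A)/h^d\le2^{-j}$, and let $N_j$ be their number. Their contribution to a member of $\mathcal G$ lies in the $L_\infty$-ball of radius $2^{j+1}C_0$ of a space of dimension at most $N_j$. This ball is covered by $(1+2^{2j+4}C_0)^{N_j}$ balls of radius $2^{-j-2}$. Choosing one ball for each $j$ gives sets of diameter at most $1$. The logarithm of their number is at most $C\sum_j(j+1)N_j\le CM$. ∎

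**Proof of Proposition 2.** Besides symmetrization and the contraction principle, we use two inequalities (Boucheron et al., 2013, Theorems 2.10 and 12.5). Each holds with probability at least $1-e^{-x}$.

- *Bernstein:* if $\mathrm P(e^{|\psi|}-1-|\psi|)\le\sigma^2$, then $(\mathrm P_n-\mathrm P)\psi\le C(\sigma\sqrt{x/n}+x/n)$.
- *Talagrand:* for a separable class with $|\psi|\le B$ and $\mathrm P\psi^2\le\sigma^2$, the variable $Z=\sup_\psi|(\mathrm P_n-\mathrm P)\psi|$ is at most $2\mathbb EZ+C(\sigma\sqrt{x/n}+Bx/n)$.

Let $\bar g=(f+g)/2$ and $\ell_g=\log(\bar g/f)\ge-\log2$. Pointwise, $|\sqrt{\bar g}-\sqrt f|$ lies between $\frac14|\sqrt g-\sqrt f|$ and $|\sqrt g-\sqrt f|$. By concavity of the logarithm,
$$\log(g/f)\le2\ell_g,\qquad\mathrm P\ell_g\le2\mathrm P(e^{\ell_g/2}-1)=-2\mathrm{Hel}^2(f,\bar g)\le-\tfrac18\mathrm{Hel}^2(f,g).\tag{11}$$

Intersect one of the sets from part 3 of Lemma 4 with $\{\mathrm{Hel}(f,\cdot)\le\rho\}$. Call the result $\mathcal B$ and, if it is nonempty, fix $g_0\in\mathcal B$. For $t\ge-\log2$ we have $e^{|t|}-1-|t|\le C(e^{t/2}-1)^2$. So Bernstein's inequality applies to $\ell_{g_0}$ with $\sigma=C\rho$.

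For $g\in\mathcal B$, write $\ell_g-\ell_{g_0}=\log(1+v)$ with $v=(g-g_0)/(f+g_0)$. Since $|g-g_0|\le1$,
$$\frac{\underline c}{1+\underline c}\le1+v\le\frac{1+\underline c}{\underline c},\qquad\mathrm Pv^2\le\int(\sqrt g-\sqrt{g_0})^2\,\frac{2(g+g_0)}{f+g_0}\le C\rho^2 .$$
The functions $v$ lie in a linear space of dimension at most $M$. Expanding in an $L_2(\mathrm P)$-orthonormal basis bounds their Rademacher complexity by $C\rho\sqrt{M/n}$. The map $v\mapsto\log(1+v)$ is Lipschitz on the range above. Symmetrization, contraction and the two inequalities now give, with probability at least $1-2e^{-x}$,
$$\sup_{g\in\mathcal B}(\mathrm P_n-\mathrm P)\ell_g\le C\big(\rho\sqrt{(M+x)/n}+x/n\big).\tag{12}$$

Put $\Delta=(M+\tau)/n$. Apply (12) to all $e^{CM}$ sets and all $i\in\mathbb N_0$, with $\rho_i^2=2^i\Delta$ and $x=CM+\tau+i+2$. The total failure probability is at most $e^{-\tau}$. The right side of (12) is at most
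$$C\big(2^{i/2}\sqrt{i+1}+i+1\big)\Delta\le\rho_i^2/32+C\Delta .$$
For $g\in\mathcal G$ take the least $i$ with $\mathrm{Hel}(f,g)\le\rho_i$, so that $\rho_i^2\le2\mathrm{Hel}^2(f,g)+\Delta$. Then $(\mathrm P_n-\mathrm P)\ell_g\le\frac1{16}\mathrm{Hel}^2(f,g)+C\Delta$, and (11) completes the proof. ∎

**Proof of Theorem 5.** Choose $g\in E_\kappa$ with $\chi^2(f,g)$ within $1/n$ of the infimum. Since $\mathbb E\prod_i(f/g)(X_i)=(1+\chi^2(f,g))^n$, Markov's inequality gives, with probability at least $1-e^{-\tau}$,
$$\mathrm P_n\log(\hat f/f)\ge\mathrm P_n\log(g/f)\ge-\chi^2(f,g)-\tau/n.\tag{13}$$
Combine this with part 2 of Lemma 4 and Proposition 2. ∎

### B.3 Proofs Related to Section 4

**Proof of Theorems 1 and 2.** Integrate Theorem 5 over $\tau$, using $\mathrm{Hel}^2\le1$ outside the event of Lemma 4. Then average over the transforms. Proposition 1 and Lemma 4 give
$$\mathbb E\,\mathrm{Hel}^2(f,\hat f)\le C\big(a^2T^{-1-1/d}+Th^{-d}/n\big),\tag{14}$$
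provided $a\le a_0$ and $nh^d\ge\log^2n$. The latter holds in every case for large $n$.

In Theorem 1, $Th^{-d}/n\le2\varepsilon_n^{-d}/n=2\varepsilon_n^{2\beta}$. If $\beta\le1$, then $T=1$ and $a\le2\varepsilon_n^\beta$, which suffices. If $\beta>1$, then
$$h^\beta T^{(\gamma-\beta)/d}\le Ch^\gamma\varepsilon_n^{\beta-\gamma}=Ch_0^{\gamma-1}h .$$
So $a\le Ch\le a_0$ for small $h_0$, and $a^2T^{-1-1/d}\le Ch^{2-2\gamma}\varepsilon_n^{2\gamma}\le C\varepsilon_n^{2\beta}$.

In Theorem 2, $a\le Ch_0\le a_0$ in both cases. Substituting the stated $h$ and $T$ shows that $T^{-1-1/d}$ and $Th^{-d}/n$ are both $O(r_n)$.

The KL bounds follow from (2), because $f/\hat f\le c_L/\kappa$. ∎

**Proof of Theorem 3.** Fix all transforms and index the pairs by $m$. Apply Proposition 2 to each pair with $\tau+M_m$ in place of $\tau$. By Lemma 4,
$$\sum_me^{-M_m}\le\sum_{i,l\ge0}e^{-2^{i+l}}<1,$$
so all these inequalities hold with probability at least $1-e^{-\tau}$. The events in part 2 of Lemma 4 hold for all $O(\log n)$ widths except with probability $C/n$.

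Let $\hat m$ be the selected pair and $m$ any fixed pair. On these events,
$$\mathrm P_n\log\frac{\hat f_m}f-\frac{\lambda M_m}n\le\mathrm P_n\log\frac{\hat f_{\hat m}}f-\frac{\lambda M_{\hat m}}n\le-\frac18\mathrm{Hel}^2(f,\hat f_{\hat m})+\frac{(2C-\lambda)M_{\hat m}+C\tau}n .$$
Take $\lambda_0=2C$ and bound the left side below by (13). Integrating as before gives (14) for $\hat f_{\hat m}$, with the right side evaluated at any pair of the grid with $a\le a_0$. Round the choices in Theorems 1 and 2 down to powers of two. This does not increase $a$, and it increases the bound by at most a constant factor. The KL bound again follows from (2). ∎

**Proof of Theorem 4.** Constants may now depend on $\theta$. Put $h_1=\min(h,1)$ and $K_h=h^{-d}K(\cdot/h)$.

*Bias.* Let $f_H$ be the projection of $f$ in $L_2(\mathcal X)$ onto the functions constant on each $A\in\pi_H$. Then $m:=\mathbb E\bar f=\mathbb Ef_H\le3/2$, and $\int f(f-m)=\mathbb E\|f-f_H\|_2^2$.

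Let $\Delta=c_0h_1/(2\sqrt d)$, and let $x'$ be $x$ shifted by $\Delta$ in the first coordinate. The two points lie in different cells with probability at most $\|W(x'-x)\|_1\le1/2$. If they lie in the same $A\in\pi_H$, then
$$(f-f_H)^2(x)+(f-f_H)^2(x')\ge\theta^2\Delta^2/2 .$$
Integrating over $x$ gives $\int f(f-m)\ge ch_1^2$.

At distance more than $\sqrt d\,h$ from the boundary, $m=K_h*f=f$, because $K$ is even and $f$ is affine. So $f-m$ is supported on a set of measure at most $Ch_1$, and the Cauchy–Schwarz inequality gives $\|f-m\|_2^2\ge ch_1^3$. By convexity,
$$\mathbb E\,\mathrm{Hel}^2(f,\bar f)\ge\mathrm{Hel}^2(f,m)\ge\|f-m\|_2^2/12\ge ch_1^3 .$$
This proves the claim unless $h\le c_1n^{-1/(3+d)}$, where $c_1$ is a small constant.

*Variance.* In the remaining case, for $x\in[\frac14,\frac34]^d$ the variable
$$Y=\mathbb E[\bar f(x)\mid D]-f(x)=\frac1n\sum_iK_h(x-X_i)-f(x)$$
is centered. Since $K$ is a bounded, compactly supported density and $h$ is small, $\sigma^2:=\mathbb EY^2\asymp(nh^d)^{-1}$ and $\mathbb EY^4\le C(\sigma^4+\sigma^6)$. Hölder's inequality gives
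$$\mathbb E|Y|\ge\sigma^3/(\mathbb EY^4)^{1/2}\ge c\min(\sigma,1).$$
Finally, $\|f-\bar f\|_1^2\le8\,\mathrm{Hel}^2(f,\bar f)$ and Jensen's inequality yield
$$\mathbb E\,\mathrm{Hel}^2(f,\bar f)\ge\tfrac18\big(\mathbb E\|f-\bar f\|_1\big)^2\ge c\min\big(1,(nh^d)^{-1}\big)\ge c\,n^{-3/(3+d)}.\qquad∎$$
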